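\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\def\R{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\HK{\mathcal{H}_K}
\def\Lr{L^2_{\rho_X}}
\def\ii{\mathrm{i}}
\def\old{\mathrm{old}}
\def\new{\mathrm{new}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stable Limit Laws and Localization of Online Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the limit behavior of the error of unregularized online least-squares learning in a reproducing kernel Hilbert space, for step sizes $\eta_1t^{-\theta}$ and every $0<\theta<1$. Under a pointwise capacity condition, the two exponents at which the bounds of Guo and Shi saturate are phase transitions. Beyond them, the rescaled error in the mean square distance and in the RKHS norm, respectively, converges almost surely to a non-constant random variable that is dominated by the earliest samples. For Mat\'ern kernels of any order, in any dimension and with any continuous positive input density, this error concentrates in spikes at the early inputs. At a fixed point the central limit theorem breaks down, although the data are bounded. The Polyak--Ruppert average has a stable limit law of index $1/\theta$, with infinite variance, throughout the classical range $\frac12<\theta<1$. The last iterate passes from a Gaussian limit to a stable one at an explicit third exponent.
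\end{abstract}

\section{Introduction}\label{section: introduction}

An online learning algorithm reads each observation once and keeps an estimator available at all times, which makes it a natural tool for long data streams. In the nonparametric setting its theory consists mostly of upper bounds for the error. With decaying step sizes these bounds saturate: past a certain level, additional smoothness of the target does not improve them. Guo and Shi \cite{GuoShi} asked whether the saturation belongs to the algorithm or to its analysis. In this paper we answer the question by finding the limit of the error itself along a single run. The saturation belongs to the algorithm, and its cause also overturns two familiar properties of stochastic approximation. The algorithm does not forget its first samples, and its fluctuations need not be Gaussian.

Let $X$ be a compact metric space and let $\rho$ be a Borel probability measure on $X\times[-M,M]$ with marginal $\rho_X$. The target is the regression function $f_\rho(x)=\int y\,d\rho(y|x)$. Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space (RKHS) $\HK$, and put $K_x=K(\cdot,x)$ and $\kappa^2=\sup_xK(x,x)$. From independent samples $z_t=(x_t,y_t)$ with law $\rho$, the algorithm computes $f_1=0$ and
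\begin{equation}\label{algorithm}
f_{t+1}=f_t+a_tK_{x_t},\qquad a_t=\eta_t\big(y_t-f_t(x_t)\big).
\end{equation}
We take $\eta_t=\eta_1t^{-\theta}$ with $0<\theta<1$ and $0<\eta_1\le\kappa^{-2}$. Besides the last iterate $f_{t+1}$ we consider the Polyak--Ruppert average $\bar f_t=\frac1t\sum_{j=1}^tf_{j+1}$. The norms of $\Lr$ and $\HK$ are written $\|\cdot\|_\rho$ and $\|\cdot\|_K$, and $L_Kf=\int_Xf(x)K_x\,d\rho_X(x)$ is the integral operator of $K$.

Suppose that $f_\rho\in L_K^r(\Lr)$ with $r>\frac12$ and that ${\rm Tr}(L_K^\beta)<\infty$. The bounds of \cite{GuoShi} stop improving at $r=1-\frac\beta2$, where they read
\begin{equation}\label{GS}
\begin{aligned}
\bE\|f_{t+1}-f_\rho\|_\rho^2&=\mathcal O\big(t^{-\frac{2-\beta}{3-\beta}}\big)&&\text{for }\theta=\tfrac{2-\beta}{3-\beta},\\
\bE\|f_{t+1}-f_\rho\|_K^2&=\mathcal O\big(t^{-\frac{1-\beta}2}(\ln t)^2\big)&&\text{for }\theta=\tfrac12.
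\end{aligned}
\end{equation}

Our analysis rests on the fact that the coefficient $a_i$ in (\ref{algorithm}) is never revised. Later steps remove the low frequencies of the noise in $a_iK_{x_i}$, but a high-frequency remainder survives. When $\sum_i\eta_i^2<\infty$, the remainders of the first few samples keep a fixed share of the total. This gives a random almost sure limit for the rescaled error (Theorems \ref{theorem: L2} and \ref{theorem: HK}). For Mat\'ern kernels each remainder is a narrow spike (Theorem \ref{theorem: spikes}). The superposition of the spikes near a fixed point converges to a stable random field whose index is the reciprocal of the step size exponent (Theorem \ref{theorem: stable}). This last statement is the principal result of the paper.

Section \ref{section: main results} states the results, and Section \ref{section: related work} compares them with earlier work. Theorems \ref{theorem: L2} and \ref{theorem: HK} are proved in Section \ref{section: norms}, and the remaining results in Section \ref{section: pointwise}.

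\section{Main Results}\label{section: main results}

We assume that $\rho_X$ charges every non-empty open set. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of $L_K$, with eigenfunctions $\phi_k$ orthonormal in $\Lr$. Then $\{\sqrt{\sigma_k}\phi_k\}$ is an orthonormal basis of $\HK$, and $\|f\|_\rho^2=\langle L_Kf,f\rangle_K$ on $\HK$. Write $V(x)$ for the conditional variance of $y$ given $x$.

\begin{assumption}\label{assumption1}
$f_\rho\in\HK$, and $V>0$ almost everywhere.
\end{assumption}

Exact limits require an exact form of the capacity condition. For $s>0$ let
$$k_s(x)=\langle e^{-sL_K}K_x,K_x\rangle_K=\sum_k\sigma_ke^{-s\sigma_k}\phi_k(x)^2 .$$

\begin{assumption}\label{assumption2}
There are $0<\beta<1$ and a function $w$ with $\inf w>0$ such that
$$\sup_{x\in X,\,s>0}s^{1-\beta}k_s(x)<\infty,\qquad \lim_{s\to\infty}s^{1-\beta}k_s(x)=w(x)\quad\text{for $\rho_X$-almost every }x.$$
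\end{assumption}

For $0<\beta'<1$ we have $\Gamma(1-\beta'){\rm Tr}(L_K^{\beta'})=\int_0^\infty\!\int_X s^{-\beta'}k_s\,d\rho_X\,ds$. This is finite exactly when $\beta'>\beta$, so $\beta$ is the infimum of the capacity exponents allowed in \cite{GuoShi}. If a group acts transitively on $X$ and preserves $K$ and $\rho_X$, then $k_s$ is constant in $x$, and Assumption \ref{assumption2} follows from $\sigma_k\sim ck^{-1/\beta}$. This applies to dot product kernels on spheres and to translation invariant kernels on tori, with uniform inputs. Theorem \ref{theorem: spikes} verifies the assumption for Mat\'ern kernels with non-uniform inputs.

We state the theorems for the centered errors, and give in each case a condition under which the bias is negligible. Put
$$\xi_t=f_{t+1}-\bE f_{t+1},\qquad \bar\xi_t=\bar f_t-\bE\bar f_t,\qquad S_t=\sum_{i=1}^t\eta_i\sim\frac{\eta_1t^{1-\theta}}{1-\theta},\qquad Q_t=\sum_{i=1}^t\eta_i^2 .$$
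Two limit objects appear first. For $\theta>\frac12$, the coefficients in (\ref{algorithm}) define
\begin{equation}\label{W}
W=\sum_{i=1}^\infty a_i^2\,w(x_i).
\end{equation}
Also, $G=\sum_kG_k\phi_k$ denotes the centered Gaussian process with
\begin{equation}\label{G}
\bE\,G_kG_l=\frac{\sigma_k\sigma_l}{\sigma_k+\sigma_l}\int_XV\phi_k\phi_l\,d\rho_X .
\end{equation}
If $V$ is constant, its covariance function is $VK/2$. The symbol $\Rightarrow$ denotes convergence in distribution, and convergence in mean is convergence in $L^1$ of the probability space.

\begin{theorem}\label{theorem: L2}
Let Assumptions \ref{assumption1} and \ref{assumption2} hold, and put $\theta_1=\frac{2-\beta}{3-\beta}$. For $\theta>\frac12$ the variable $W$ is integrable, almost surely positive, and not almost surely constant. Moreover:
\begin{enumerate}
\item[(a)] If $\theta<\theta_1$, then $\eta_t^{-1/2}\xi_t\Rightarrow G$ in $\Lr$.
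\item[(b)] If $\theta=\theta_1$, then $\eta_t^{-1}\|\xi_t\|_\rho^2\Rightarrow\|G\|_\rho^2+c_1W$, where $G$ is independent of $W$ and $c_1=\lim_t(1-\beta)(2S_t)^{\beta-2}/\eta_t\in(0,\infty)$.
\item[(c)] If $\theta>\theta_1$, then $(2S_t)^{2-\beta}\|\xi_t\|_\rho^2\to(1-\beta)W$ almost surely and in mean.
\end{enumerate}
If $f_\rho\in L_K^r(\Lr)$ with $r\ge1-\frac\beta2$, the same holds with $f_{t+1}-f_\rho$ in place of $\xi_t$.
\end{theorem}

\begin{theorem}\label{theorem: HK}
Let Assumptions \ref{assumption1} and \ref{assumption2} hold.
\begin{enumerate}
\item[(a)] If $\theta\le\frac12$, then $Q_t^{-1}(2S_t)^{1-\beta}\|\xi_t\|_K^2\to c(\theta)\int_XVw\,d\rho_X$ in mean. Here $c(\frac12)=1$, and $c(\theta)=(1-2\theta)\int_0^1s^{-2\theta}(1-s^{1-\theta})^{\beta-1}ds$ for $\theta<\frac12$.
\item[(b)] If $\theta>\frac12$, then $(2S_t)^{1-\beta}\|\xi_t\|_K^2\to W$ almost surely and in mean.
\end{enumerate}
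If $f_\rho\in L_K^r(\Lr)$ with $r\ge1-\frac\beta2$, the same holds with $f_{t+1}-f_\rho$ in place of $\xi_t$.
\end{theorem}

The two step size exponents in (\ref{GS}) are therefore the points at which the first samples take over the error. For every $\theta$ and all large $t$, however smooth $f_\rho$ is, the theorems give
$$\bE\|f_{t+1}-f_\rho\|_\rho^2\ge c\,t^{-\frac{2-\beta}{3-\beta}},\qquad \bE\|f_{t+1}-f_\rho\|_K^2\ge c\,t^{-\frac{1-\beta}2}\ln t.$$
So neither exponent in (\ref{GS}) can be improved on any problem satisfying our assumptions. Theorem \ref{theorem: HK} also shows that $\bE\|f_{t+1}-f_\rho\|_K^2\to0$ if and only if $\theta>\frac\beta{1+\beta}$.

To say where the error is located, we need a kernel with some geometry.

\begin{assumption}\label{assumption3}
$X$ is the closure of a bounded Lipschitz domain $\Omega\subset\R^d$, and $\rho_X$ has a continuous positive density $p$ on $X$. The map $x\mapsto\rho(\cdot|x)$ is weakly continuous, and $V>0$ on $X$. The kernel is
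$$K(x,x')=(2\pi)^{-d}\int_{\R^d}\frac{e^{\ii(x-x')\cdot\omega}}{A(\omega)}\,d\omega,$$
where $A$ is smooth, even and positive. For some real $m>d/2$ and some $c_K>0$, we have $A(\omega)/|\omega|^{2m}\to c_K$ as $|\omega|\to\infty$, and $|\partial^\gamma A(\omega)|\le C_\gamma(1+|\omega|)^{2m-|\gamma|}$ for every multi-index $\gamma$.
\end{assumption}

Every Mat\'ern kernel has this form, including the Laplace kernel. In this setting we put $\beta=\frac d{2m}$ and $h_t=S_t^{-1/(2m)}$. For $\tau>0$ and $x\in X$ define the profile
\begin{equation}\label{Psi}
\Psi_x^\tau(u)=(2\pi)^{-d}\int_{\R^d}\frac{e^{\ii u\cdot\omega}}{c_K|\omega|^{2m}}\exp\Big(-\frac{\tau p(x)}{c_K|\omega|^{2m}}\Big)d\omega,\qquad u\in\R^d .
\end{equation}

\begin{theorem}\label{theorem: spikes}
Assumption \ref{assumption3} implies Assumption \ref{assumption2} with $\beta=\frac d{2m}$ and $w(x)=\Psi^1_x(0)$, which is a constant multiple of $p(x)^{\beta-1}$. If also $f_\rho\in\HK$ and $\theta>\theta_1$, then almost surely
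$$(2S_t)^{2-\beta}\,\xi_t^2\,d\rho_X\ \longrightarrow\ (1-\beta)\sum_{i=1}^\infty a_i^2w(x_i)\,\delta_{x_i}\qquad\text{weakly as measures on }X,$$
and $S_t^{1-\beta}\xi_t(x_i+h_t\,\cdot)\to a_i\Psi^1_{x_i}$ in $L^2_{\rm loc}(\R^d)$ for every $i$. If $f_\rho\in L_K^r(\Lr)$ with $r\ge1-\frac\beta2$, the same holds with $f_{t+1}-f_\rho$ in place of $\xi_t$.
\end{theorem}

Thus the excess risk is asymptotically carried by atoms at the training inputs. Its size says little about the error at a given point, which we describe next. Fix $x\in\Omega$, and for $\theta>\frac12$ let $\alpha=1/\theta\in(1,2)$. For $\Psi\in L^\alpha(\R^d)$, let $Z_\Psi$ be the stationary $\alpha$-stable random field on $\R^d$ given by
\begin{equation}\label{Z}
\log\bE\,e^{\ii\sum_l\tau_lZ_\Psi(u_l)}=-\Gamma(1-\alpha)\,p(x)\int_{\R^d}\!\int\Big(-\ii\,(y-f_\rho(x))\sum_l\tau_l\Psi(u-u_l)\Big)^{\alpha}d\rho(y|x)\,du
\end{equation}
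for finitely many $\tau_l\in\R$ and $u_l\in\R^d$, with the principal branch of the power. If $\Psi\ne0$, then $Z_\Psi(0)$ is a non-degenerate strictly $\alpha$-stable variable, so its variance is infinite. Finally, put
$$\lambda_t=\eta_1S_t^{-1+\beta(1-\theta)},\qquad \bar\Psi_x=\int_0^1\Psi_x^{v^{1-\theta}}dv,\qquad \theta_2=1-\frac2{3+\sqrt{9-8\beta}} .$$
One has $\frac12<\theta_1<\theta_2<\frac23$.

\begin{theorem}\label{theorem: stable}
Let Assumption \ref{assumption3} hold, let $f_\rho\in\HK$, and fix $x\in\Omega$.
\begin{enumerate}
\item[(a)] The variance $\bar s_t^2=\bE\,\bar\xi_t(x)^2$ of the average is of exact order $Q_tS_t^{\beta-2}$, and
$$\begin{aligned}
\bar\xi_t(x)/\bar s_t&\Rightarrow\mathcal N(0,1)&&\text{if }\theta<\tfrac12,\\
\bar\xi_t(x)/\bar s_t&\Rightarrow\mathcal N(0,1-\tfrac\beta2)&&\text{if }\theta=\tfrac12,\\
\lambda_t^{-1}\bar\xi_t(x+h_t\,\cdot)&\Rightarrow Z_{\bar\Psi_x}&&\text{if }\theta>\tfrac12.
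\end{aligned}$$
\item[(b)] The last iterate satisfies
$$\begin{aligned}
\eta_t^{-1/2}\xi_t(x)&\Rightarrow G(x)&&\text{if }\theta<\theta_2,\\
\eta_t^{-1/2}\xi_t(x)&\Rightarrow G(x)+c_2Z_{\Psi^1_x}(0)&&\text{if }\theta=\theta_2,\\
\lambda_t^{-1}\xi_t(x+h_t\,\cdot)&\Rightarrow Z_{\Psi_x^1}&&\text{if }\theta>\theta_2.
\end{aligned}$$
In the second line the two terms are independent, and $c_2=\lim_t\lambda_t\eta_t^{-1/2}\in(0,\infty)$.
\end{enumerate}
Random fields converge in the sense of finite-dimensional distributions. If $f_\rho=L_Kg$ with $g$ bounded, all six limits hold with $\bar f_t-f_\rho$ and $f_{t+1}-f_\rho$ in place of $\bar\xi_t$ and $\xi_t$.
\end{theorem}

The condition on $f_\rho$ holds in particular when $r\ge\frac32$. The index $1/\theta$ has a simple informal explanation. The value at $x$ feels the spikes located within distance about $h_t$. The samples that fall there arrive at times close to $h_t^{-d}\Gamma_1,h_t^{-d}\Gamma_2,\dots$, where $(\Gamma_j)$ is a Poisson process. Their step sizes are therefore proportional to $\Gamma_j^{-\theta}$. A sum of independent centered terms with these weights is a LePage series \cite{LWZ}, which has a stable law of index $1/\theta$.

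For $\theta>\frac12$ the ratio $\lambda_t/\bar s_t$ is of order $S_t^{-\beta(\theta-1/2)}$. The standard deviation of the average then overstates its typical error by a power of $t$. Similarly, for $\theta_1<\theta<\theta_2$ the last iterate is Gaussian at every fixed interior point, while its $\Lr$ norm is larger by a power of $t$ and is governed by $W$. We record two statistical consequences.

\begin{corollary}\label{corollary}
Let Assumption \ref{assumption3} hold, let $f_\rho=L_Kg$ with $g$ bounded, and fix $x\in\Omega$.
\begin{enumerate}
\item[(a)] For every $\theta$, $\bE(f_{t+1}(x)-f_\rho(x))^2\ge c\,t^{-\theta_1}$ for large $t$. For $\theta=\theta_2$, the median of $f_{t+1}(x)$ over three independent runs has mean squared error $\mathcal O(t^{-\theta_2})$.
\item[(b)] Let $\theta>\frac12$. The interval between the smallest and largest values of $\bar f_t(x)$ over $k$ independent runs contains $f_\rho(x)$ with limiting probability at least $1-\theta^k-(1-\theta)^k$.
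\end{enumerate}
\end{corollary}

For the Laplace kernel on an interval, $\beta=\frac12$, $\theta_1=\frac35$ and $\theta_2=\frac{\sqrt5-1}2$. Part (a) shows that at a fixed point the saturated rate is produced by rare events. It is not meant to compete with averaging of iterates, which is faster still.

\section{Related Work}\label{section: related work}

Ying and Pontil \cite{YingPontil} gave capacity independent bounds for algorithm (\ref{algorithm}), and Guo and Shi \cite{GuoShi} gave the capacity dependent bounds (\ref{GS}). We start from the martingale decomposition used in both papers. Dieuleveut and Bach \cite{DB} proved that the average attains the minimax rate up to $r=1-\frac\beta2$ with $\theta\le\frac12$; see also \cite{Meterez}.

The order of the \emph{expected} $\Lr$ error is by now understood in several related models, and we do not claim it as a new phenomenon. For hypercontractive features with power law spectrum, the functional scaling law used by Li et al.\ \cite{Li} describes the expected risk up to constants, through a forgetting kernel with exponent $2-\beta$. They also prove a rate barrier for monotone step size profiles that do not depend on the horizon. For noiseless data and constant step sizes, Berthier, Bach and Gaillard \cite{BBG} showed that the regularity of the features limits the rate. Yarotsky and Velikanov \cite{YV} computed the leading constant of the mean loss in this phase, under a model for the fourth moments; see also \cite[Theorem 1]{Yarotsky}. That constant is an analogue of $\bE W$. These results concern expectations, whereas Theorems \ref{theorem: L2}--\ref{theorem: stable} identify the random limit, its location in space, and the law at a point. The random limit also contrasts with the deterministic risk curves obtained when the dimension grows in proportion to the number of steps \cite{Paquette}.

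In finite dimensions, the last iterate \cite{Fabian} and the average \cite{PJ} are asymptotically normal for $\frac12<\theta<1$. Walk \cite{Walk} treated the Robbins--Monro process in a Hilbert space when the spectrum is bounded away from zero, which excludes $L_K$. The closest work on distributional limits for (\ref{algorithm}) is that of Liu, Shang and Yang \cite{LSY}. They obtain Gaussian approximations and an online bootstrap for the average, with constant or slowly decaying step sizes. Our Gaussian limits below the critical exponents are of this known type, and we include them to locate the transitions. Theorem \ref{theorem: stable} shows that for Mat\'ern kernels a Gaussian limit for the average cannot extend to any $\theta>\frac12$.

Two sources of heavy tails in stochastic gradient descent are well known. Multiplicative noise with large constant step sizes produces heavy-tailed stationary laws \cite{GSZ,HM}, and gradient noise with infinite variance produces stable limits for the average \cite{Wang}. Neither is at work here, since the data are bounded and the step sizes tend to zero. To our knowledge, stable limits caused by the decay of the step size have not been described before. The underlying series representation is due to LePage, Woodroofe and Zinn \cite{LWZ}. The profile (\ref{Psi}) plays the part of Silverman's equivalent kernel for smoothing splines \cite{Silverman}. The interval in Corollary \ref{corollary}(b) is the convex hull method of \cite{HulC}.

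Our results are asymptotic, and Theorem \ref{theorem: stable} concerns interior points. Theorems \ref{theorem: spikes} and \ref{theorem: stable} use spatial decay estimates derived from Assumption \ref{assumption3}, and we do not assert them under a capacity condition alone.

\section{Convergence Analysis in $\Lr$ and $\HK$}\label{section: norms}

Assumptions \ref{assumption1} and \ref{assumption2} are in force in this section. Write $L=L_K$, $e_t=f_t-f_\rho$ and $\varepsilon_t=y_t-f_\rho(x_t)$. The letters $c,C$ denote positive constants that do not depend on time indices or on $x$. To treat both norms together, put $\|f\|_{(\nu)}^2=\langle L^\nu f,f\rangle_K$, so that $\nu=0$ gives $\|\cdot\|_K$ and $\nu=1$ gives $\|\cdot\|_\rho$. For $0\le i\le t$ let
$$S_{i,t}=S_t-S_i,\qquad \Pi_{i,t}(s)=\prod_{j=i+1}^t(1-\eta_js),\qquad \psi_{i,t}(x,\cdot)=\Pi_{i,t}(L)K_x .$$
The kernel $\psi_{i,t}$ is symmetric. Define the martingale differences
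$$\mathcal M_i=Le_i-e_i(x_i)K_{x_i},\qquad \mathcal B_i=\varepsilon_iK_{x_i}+\mathcal M_i=\eta_i^{-1}a_iK_{x_i}+Le_i .$$
Then (\ref{algorithm}) reads $e_{t+1}=(I-\eta_tL)e_t+\eta_t\mathcal B_t$, which gives the error decomposition
\begin{equation}\label{decomposition}
f_{t+1}-f_\rho=-\Pi_{0,t}(L)f_\rho+\xi_t,\qquad \xi_t=\sum_{i=1}^t\eta_i\Pi_{i,t}(L)\mathcal B_i=\xi_t^\old+\xi_t^\new .
\end{equation}
Here $\xi_t^\old$ collects the terms with $i\le t/2$, and $\xi_t^\new$ the others.

We use the following elementary facts. We have $S_{i,t}\ge(t-i)\eta_t$ and $t\eta_t\asymp S_t$. Hence $S_{i,t}\ge cS_t$ for $i\le t/2$, and $Q_t\ge c\eta_tS_t$. Since $\eta_i\le2\eta_t$ for $i>t/2$, comparison with an integral yields
\begin{equation}\label{late}
\sum_{t/2<i\le t}\eta_i^2(1+S_{i,t})^{\beta-1-\nu}\le\begin{cases}C\eta_tS_t^\beta,&\nu=0,\\ C\eta_t,&\nu=1.\end{cases}
\end{equation}
For $0\le s\le\kappa^2$ we also have
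\begin{equation}\label{telescope}
0\le\Pi_{i,t}(s)\le e^{-sS_{i,t}},\qquad \sum_{i=1}^t\eta_is\,\Pi_{i,t}(s)=1-\Pi_{0,t}(s)\le1 .
\end{equation}

The main step is that the old samples contribute almost orthogonally along almost every run.

\begin{proposition}\label{proposition: old}
Let $\theta>\frac12$, $\nu\in\{0,1\}$ and $n\ge0$. Almost surely,
\begin{equation}\label{pythagoras}
(2S_t)^{1+\nu-\beta}\Big\|\xi_t^\old-\sum_{i\le n}a_i\psi_{i,t}(x_i,\cdot)\Big\|_{(\nu)}^2\longrightarrow(1-\beta)^\nu\sum_{i>n}a_i^2w(x_i).
\end{equation}
Moreover, $\|\xi_t^\new\|_K^2=\mathcal O(\eta_tS_t^\beta\ln t)$ and $\|\xi_t^\new\|_\rho^2=\mathcal O(\eta_t\ln t)$ almost surely.
\end{proposition}

We first prove two lemmas, which hold for all $0<\theta<1$.

\begin{lemma}\label{lemma: kernel}
For each integer $\nu\ge0$, $\sup_x\|\psi_{i,t}(x,\cdot)\|^2_{(\nu)}\le C(1+S_{i,t})^{\beta-1-\nu}$. For $\nu\in\{0,1\}$ and almost every $x$,
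$$(2S_{i,t})^{1+\nu-\beta}\|\psi_{i,t}(x,\cdot)\|_{(\nu)}^2\to(1-\beta)^\nu w(x)\qquad\text{as }S_{i,t}\to\infty .$$
\end{lemma}
\begin{proof}
Put $S=S_{i,t}$. By (\ref{telescope}), $s^\nu\Pi_{i,t}(s)^2\le C(1+S)^{-\nu}e^{-s(1+S)}$ on $[0,\kappa^2]$, which gives the bound. Replacing the factors $1-\eta_js$ by $e^{-\eta_js}$ one at a time gives $0\le e^{-sS}-\Pi_{i,t}(s)\le Cs^2Se^{-sS}$. Hence $s^\nu|e^{-2sS}-\Pi_{i,t}(s)^2|\le CS^{-1-\nu}e^{-sS}$, and
$$\|\psi_{i,t}(x,\cdot)\|_{(\nu)}^2=\langle L^\nu e^{-2SL}K_x,K_x\rangle_K+\mathcal O(S^{\beta-2-\nu}).$$
For $\nu=0$ the main term is $k_{2S}(x)$. For $\nu=1$ it is $-\partial_sk_s(x)$ at $s=2S$. Since $k_s$ is convex in $s$,
$$\frac{k_s-k_{(1+\delta)s}}{\delta s}\le-\partial_sk_s\le\frac{k_{(1-\delta)s}-k_s}{\delta s}.$$
Letting $s\to\infty$ and then $\delta\to0$ gives $-s^{2-\beta}\partial_sk_s(x)\to(1-\beta)w(x)$.
\end{proof}

\begin{lemma}\label{lemma: moments}
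Let $b_t=\sup_x\bE\,e_t(x)^2$. For $I\subseteq\{1,\dots,t\}$ and $\nu\in\{0,1\}$,
\begin{equation}\label{second moments}
\bE\Big\|\sum_{i\in I}\eta_i\Pi_{i,t}(L)\mathcal M_i\Big\|_{(\nu)}^2\le C\sum_{i\in I}\eta_i^2\,b_i\,(1+S_{i,t})^{\beta-1-\nu}.
\end{equation}
The right side with $\nu=1$ also bounds the second moment of the sum at any point $x$. The same bounds hold for $\varepsilon_iK_{x_i}$ in place of $\mathcal M_i$, with $b_i$ replaced by $1$. Furthermore, $b_t\to0$.
\end{lemma}
\begin{proof}
The terms are orthogonal. The variable $\mathcal M_i$ is $-e_i(x_i)K_{x_i}$ minus its conditional mean, and $x_i$ is independent of $e_i$. Therefore
$$\bE\|\Pi_{i,t}(L)\mathcal M_i\|_{(\nu)}^2\le b_i\sup_x\|\psi_{i,t}(x,\cdot)\|_{(\nu)}^2,\qquad \bE\big(\Pi_{i,t}(L)\mathcal M_i\big)(x)^2\le b_i\|\psi_{i,t}(x,\cdot)\|_\rho^2 ,$$
and Lemma \ref{lemma: kernel} applies. For $\varepsilon_iK_{x_i}$ use $V\le M^2$.

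Next, $|\Pi_{0,t}(L)f_\rho(x)|\le\|f_\rho\|_K\|\psi_{0,t}(x,\cdot)\|_K$. So (\ref{decomposition}), (\ref{late}) and the pointwise bounds give
$$b_{t+1}\le CS_t^{\beta-1}+C\big(Q_tS_t^{\beta-2}+\eta_t\big)\big(1+\max_{i\le t}b_i\big).$$
Since $Q_t\le\eta_1S_t$, the factor $Q_tS_t^{\beta-2}+\eta_t$ tends to zero. Each $b_t$ is finite, so the sequence is bounded, and the same inequality then gives $b_t\to0$.
\end{proof}

\noindent{\bf Proof of Proposition \ref{proposition: old}}. There are three steps.

{\bf Step 1: boundedness.} Write $f\otimes f$ for the operator $g\mapsto\langle f,g\rangle_Kf$. Then
\begin{equation}\label{contraction}
e_{t+1}=(I-\eta_tK_{x_t}\otimes K_{x_t})e_t+\eta_t\varepsilon_tK_{x_t},
\end{equation}
and the operator in parentheses is a contraction of $\HK$. Hence $\|e_t\|_K^2+M^2\kappa^2\sum_{i\ge t}\eta_i^2$ is a non-negative supermartingale. It follows that $\sup_t\|e_t\|_K<\infty$ and $\sup_i|a_i|/\eta_i<\infty$ almost surely.

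{\bf Step 2: removing the later samples.} We use Pinelis' inequality \cite[Theorem 3.5]{Pinelis}: martingale differences $d_i$ in a Hilbert space with $\|d_i\|\le c_i$ satisfy $\Pr(\|\sum d_i\|\ge u)\le2\exp(-u^2/(2\sum c_i^2))$. For an integer $R$, apply it to
$$d_i=\eta_i\Pi_{i,t}(L)\mathcal B_i\,\mathbf 1\{\|e_i\|_K\le R\},\qquad c_i^2=C_R\,\eta_i^2(1+S_{i,t})^{\beta-1-\nu},$$
with $u^2=4\ln t\sum c_i^2$. By the Borel--Cantelli lemma and Step 1, for any deterministic sets $I_t\subseteq\{1,\dots,t\}$ we have almost surely
$$\Big\|\sum_{i\in I_t}\eta_i\Pi_{i,t}(L)\mathcal B_i\Big\|_{(\nu)}^2=\mathcal O\Big(\ln t\sum_{i\in I_t}\eta_i^2(1+S_{i,t})^{\beta-1-\nu}\Big).$$
Together with (\ref{late}), this proves the bounds for $\xi_t^\new$.

Let $n_t=\lfloor S_t^{\beta/8}\rfloor$. The terms with $n_t<i\le t/2$ have a sum of squared norm $\mathcal O(n_t^{1-2\theta}S_t^{\beta-1-\nu}\ln t)=o(S_t^{\beta-1-\nu})$. For $i\le n_t$ write
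$$\eta_i\Pi_{i,t}(L)\mathcal B_i=a_i\psi_{i,t}(x_i,\cdot)+\eta_i\Pi_{i,t}(L)Le_i .$$
By (\ref{telescope}), the second terms have a sum of squared norm $\mathcal O(n_t^2S_t^{-2-\nu})$, which is also negligible. It remains to study $\sum_{n<i\le n_t}a_i\psi_{i,t}(x_i,\cdot)$.

{\bf Step 3: orthogonality.} Expand the squared norm of this sum. By Lemma \ref{lemma: kernel}, $\sum a_i^2<\infty$ and dominated convergence, the normalized diagonal terms converge to the right side of (\ref{pythagoras}). For $i<j$ the cross term is $2a_ia_jH_{ij}(t)$, where
$$H_{ij}(t)=\langle F_t(L)K_{x_i},K_{x_j}\rangle_K,\qquad F_t(s)=s^\nu\Pi_{i,t}(s)\Pi_{j,t}(s).$$
Since $x_i$ and $x_j$ are independent, every bounded $F$ satisfies
$$\bE\langle F(L)K_{x_i},K_{x_j}\rangle_K^2=\int_X\langle LF(L)^2K_x,K_x\rangle_K\,d\rho_X(x).$$
Now $|F_{t+1}(s)-F_t(s)|\le2\eta_{t+1}s^{\nu+1}\Pi_{j,t}(s)$. For $j\le t/2$, Lemma \ref{lemma: kernel} with exponent $2\nu+3$ therefore gives
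$$\bE|H_{ij}(t+1)-H_{ij}(t)|\le C\eta_{t+1}S_t^{\beta/2-2-\nu}.$$
As $H_{ij}(t)\to0$, summation gives $\bE\sup_{t\ge T}|H_{ij}(t)|\le CS_T^{\beta/2-1-\nu}$ for $j\le T/2$. Thus for large $T$,
$$\bE\Big[S_T^{1+\nu-\beta}\sum_{i<j\le n_{2T}}\sup_{t\ge T}|H_{ij}(t)|\Big]\le CS_T^{-\beta/4}.$$
This is summable over $T=2^k$, and the $a_i$ are almost surely bounded. Hence the cross terms add up to $o(S_t^{\beta-1-\nu})$ almost surely. \qed

\medskip
The recent samples produce the Gaussian part of the error. Define
$$\Xi_t=\eta_t^{-1/2}\sum_{t/2<i\le t}\eta_i\varepsilon_i\psi_{i,t}(x_i,\cdot),$$
which is independent of $\xi_t^\old$.

\begin{proposition}\label{proposition: new}
For $0<\theta<1$, we have $\Xi_t\Rightarrow G$ in $\Lr$, and $\Xi_t(x)\Rightarrow G(x)$ for every $x$. The difference $\eta_t^{-1/2}\xi_t^\new-\Xi_t$ tends to zero in mean square, both in $\Lr$ and at every point.
\end{proposition}
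\begin{proof}
The last claim follows from Lemma \ref{lemma: moments} and (\ref{late}). The coefficient $\langle\Xi_t,\phi_k\rangle_\rho$ is the sum of the independent centered terms $\eta_t^{-1/2}\eta_i\varepsilon_i\sigma_k\phi_k(x_i)\Pi_{i,t}(\sigma_k)$, each bounded by $C_k\eta_t^{1/2}$. Substituting $i=t-\lfloor u/\eta_t\rfloor$ and using dominated convergence,
$$\eta_t^{-1}\sum_{t/2<i\le t}\eta_i^2\Pi_{i,t}(\sigma_k)\Pi_{i,t}(\sigma_l)\to\int_0^\infty e^{-(\sigma_k+\sigma_l)u}du=\frac1{\sigma_k+\sigma_l}.$$
By Lindeberg's theorem, finitely many coefficients converge jointly to the Gaussian law (\ref{G}). Let $P_n$ be the projection onto the closed span of $\{\phi_k:k>n\}$. By (\ref{telescope}),
\begin{equation}\label{tails}
\bE\|P_n\Xi_t\|_\rho^2\le2M^2\sum_{k>n}\sigma_k,\qquad \bE(P_n\Xi_t)(x)^2\le2M^2\sum_{k>n}\sigma_k\phi_k(x)^2 .
\end{equation}
The same bounds hold for finite blocks of indices and pass to $G$. So the series defining $G$ converges in mean square, in $\Lr$ and at every point. Both bounds in (\ref{tails}) tend to zero as $n\to\infty$, uniformly in $t$, and the two limits follow.
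\end{proof}

\begin{proposition}\label{proposition: W}
For $\theta>\frac12$, $W$ is integrable, almost surely positive and not almost surely constant.
\end{proposition}
\begin{proof}
The function $w$ is essentially bounded and $\bE a_i^2\le\eta_i^2(M^2+b_i)$, so $\bE W<\infty$. If $W=0$, then all $a_i$ vanish, hence all $y_i$ vanish. This has probability zero.

By (\ref{contraction}), for $i\ge3$ we have $e_i=U_ie_3+e_i'$. Here $U_i$ is a contraction depending on $x_3,\dots,x_{i-1}$, and $e'_i$ depends on $z_3,\dots,z_{i-1}$ and has mean zero given the inputs. Therefore
$$\bE[W|z_1,z_2]=a_1^2w(x_1)+a_2^2w(x_2)+\langle\mathcal Te_3,e_3\rangle_K+\text{const},$$
where $\mathcal T=\sum_{i\ge3}\eta_i^2\,\bE[w(x_i)(U_i^*K_{x_i})\otimes(U_i^*K_{x_i})]$ is positive and of trace class. We have
$$a_1=\eta_1y_1,\qquad a_2=\eta_2\big(y_2-\eta_1y_1K(x_1,x_2)\big),\qquad e_3=a_1K_{x_1}+a_2K_{x_2}-f_\rho .$$
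So for fixed inputs, $\bE[W|z_1,z_2]$ is a quadratic polynomial in $(y_1,y_2)$. The coefficient of $y_1y_2$ is
$$2\eta_1\eta_2\big(\mathcal TK_{x_2}-\mu(x_2)K_{x_2}\big)(x_1),\qquad \mu(x)=\eta_2\big(w(x)+\langle\mathcal TK_x,K_x\rangle_K\big).$$
The expectation $\bE[W\varepsilon_1\varepsilon_2|x_1,x_2]$ equals this coefficient times $V(x_1)V(x_2)$.

Suppose that $W$ is constant. Then the coefficient vanishes almost everywhere. By continuity in $x_1$, $\mathcal TK_x=\mu(x)K_x$ for almost every $x$. Since $\mu\ge\eta_2\inf w>0$ and $\mathcal T$ is compact, these $K_x$ lie in a finite-dimensional space. Then $L$ has finite rank and $k_s$ decays exponentially, which contradicts Assumption \ref{assumption2}.
\end{proof}

\noindent{\bf Proof of Theorems \ref{theorem: L2} and \ref{theorem: HK}}.
The claims on $W$ are Proposition \ref{proposition: W}. Note that $\eta_tS_t^{2-\beta}\asymp t^{(3-\beta)(\theta_1-\theta)}$ and $\eta_tS_t\asymp t^{1-2\theta}$.

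\emph{Theorem \ref{theorem: L2}(c) and Theorem \ref{theorem: HK}(b).} In both cases the bound (\ref{late}) is smaller than $S_t^{\beta-1-\nu}$ by a power of $t$. So Proposition \ref{proposition: old} with $n=0$ gives the almost sure limit. Next,
$$\bE\|\xi_t\|_{(\nu)}^2\le\sum_{i\le t}\bE\big[a_i^2\|\psi_{i,t}(x_i,\cdot)\|_{(\nu)}^2\big].$$
By Lemma \ref{lemma: kernel}, (\ref{late}) and dominated convergence, the right side times $(2S_t)^{1+\nu-\beta}$ tends to $(1-\beta)^\nu\bE W$. The lemmas of Fatou and Scheff\'e now give convergence in mean.

\emph{Theorem \ref{theorem: L2}(a).} By Lemma \ref{lemma: moments}, $\bE\|\xi_t^\old\|_\rho^2\le CQ_tS_t^{\beta-2}$. This is $o(\eta_t)$, because $Q_t\le C\eta_tS_t\ln t$ for $\theta\le\frac12$ and $Q_t\le C$ for $\frac12<\theta<\theta_1$. Apply Proposition \ref{proposition: new}.

\emph{Theorem \ref{theorem: L2}(b).} Proposition \ref{proposition: old} gives $\eta_t^{-1}\|\xi_t^\old\|_\rho^2\to c_1W$, and these variables have bounded means. Each coefficient $\eta_t^{-1/2}\langle\xi_t^\old,\phi_k\rangle_\rho$ tends to zero in mean square, since $\Pi_{i,t}(\sigma_k)\le e^{-c\sigma_kS_t}$ for $i\le t/2$. With (\ref{tails}) this gives $\eta_t^{-1/2}\langle\xi_t^\old,\Xi_t\rangle_\rho\to0$ in probability. The claim follows from Proposition \ref{proposition: new} and the independence of $\xi_t^\old$ and $\Xi_t$.

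\emph{Theorem \ref{theorem: HK}(a).} Here $Q_t\to\infty$ and $b_i\to0$. By (\ref{second moments}) and (\ref{late}), the terms $\mathcal M_i$ contribute $o(Q_tS_t^{\beta-1})$ in mean square. It suffices to treat the sum of the independent centered terms $D_i=\eta_i\varepsilon_i\psi_{i,t}(x_i,\cdot)$. Let
$$m_t=\bE\Big\|\sum_iD_i\Big\|_K^2=\sum_i\eta_i^2\int_XV(x)\|\psi_{i,t}(x,\cdot)\|_K^2\,d\rho_X(x).$$
Fix $0<\delta<\frac12$. By Lemma \ref{lemma: kernel}, the indices $i>(1-\delta)t$ contribute at most $C(\delta^\beta+o(1))Q_tS_t^{\beta-1}$. Uniformly over the other indices, the integral is asymptotic to
$$(2S_t)^{\beta-1}\big(1-(i/t)^{1-\theta}\big)^{\beta-1}\int_XVw\,d\rho_X .$$
The probability measures $Q_t^{-1}\sum_i\eta_i^2\delta_{i/t}$ converge weakly to $(1-2\theta)s^{-2\theta}ds$ on $[0,1]$ if $\theta<\frac12$, and to $\delta_0$ if $\theta=\frac12$. Hence $Q_t^{-1}(2S_t)^{1-\beta}m_t\to c(\theta)\int Vw\,d\rho_X$.

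It remains to prove concentration. Let $\Sigma_t=\sum_i\bE\,D_i\otimes D_i$, so that ${\rm Tr}\,\Sigma_t=m_t$. By independence,
$${\rm Var}\Big\|\sum_iD_i\Big\|_K^2\le\sum_i\bE\|D_i\|_K^4+2\,{\rm Tr}(\Sigma_t^2)\le\Big(\max_i\operatorname{ess\,sup}\|D_i\|_K^2+2\|\Sigma_t\|\Big)m_t .$$
We have $\|D_i\|_K^2\le C(S_t^{\beta-1}+\eta_t^2)=o(m_t)$. Also $\Sigma_t\preceq M^2\sum_i\eta_i^2L\Pi_{i,t}(L)^2$, so (\ref{telescope}) gives $\|\Sigma_t\|\le C(Q_t/S_t+\eta_t)=o(m_t)$. The variance is therefore $o(m_t^2)$.

\emph{The bias.} Let $f_\rho\in L^{1-\beta/2}(\Lr)$. By (\ref{telescope}) and dominated convergence in the eigenfunction expansion, $\|\Pi_{0,t}(L)f_\rho\|_{(\nu)}^2=o(S_t^{\beta-1-\nu})$. This is negligible in all five cases. \qed

\section{Pointwise Convergence Analysis}\label{section: pointwise}

Assumption \ref{assumption3} is now in force, and $\beta=\frac d{2m}$. We fix a compact set $X_0\subset\Omega$, on which constants may depend. The spaces $L^q$ refer to Lebesgue measure, and functions on $X$ are extended by zero in these norms. The probabilistic arguments need only the following description of $\psi_{i,t}$.

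\begin{proposition}\label{proposition: profile}
\begin{enumerate}
\item[(a)] Assumption \ref{assumption2} holds with $w(x)=\Psi_x^1(0)$.
\item[(b)] For $x\in X_0$ and $1\le q\le\infty$, $\|\psi_{i,t}(x,\cdot)\|_{L^q}\le C(1+S_{i,t})^{\beta-1-\beta/q}$.
\item[(c)] Suppose that, along a sequence, $S\to\infty$, $x'\to x\in\Omega$ and $S_{i,j}/S\to\tau\in(0,\infty)$. Put $h=S^{-1/(2m)}$. Then $S^{1-\beta}\psi_{i,j}(x',x'+h\,\cdot)\to\Psi_x^\tau$ in $L^q(\R^d)$ for $1\le q<\infty$.
\end{enumerate}
\end{proposition}

We deduce this from resolvent estimates. Extend $p$ to a continuous function on $\R^d$ that is bounded above and away from zero, and put $\Lambda=\sup p/\inf A$. Then $\|L\|\le\Lambda$. Let $\mathcal C$ be the positively oriented boundary of the sector $\{|\arg z|\le\frac\pi4,\ |z|\le2\Lambda\}$. For $z\in\mathcal C\setminus\{0\}$ define $R_{z,x}=(z-L)^{-1}K_x$.

\begin{lemma}\label{lemma: resolvent}
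For all $x,x'\in X$,
\begin{equation}\label{absolute}
|R_{z,x}(x')|\le\sum_k\frac{\sigma_k|\phi_k(x)\phi_k(x')|}{|z-\sigma_k|}\le C|z|^{-\beta}.
\end{equation}
For $x\in X_0$, $\|R_{z,x}\|_{L^1(X)}\le C$. If $\arg\zeta=\pm\frac\pi4$, $h\to0$ and $x'\to x\in\Omega$, then
$$h^dR_{\zeta h^{2m},x'}(x'+hu)\to U_\zeta(u)=(2\pi)^{-d}\int_{\R^d}\frac{e^{\ii u\cdot\omega}\,d\omega}{\zeta c_K|\omega|^{2m}-p(x)}$$
pointwise in $u$ and in $L^1(\R^d)$.
\end{lemma}
\begin{proof}
{\bf Step 1: the energy norms.} Let $\mathcal A$ be the Fourier multiplier with symbol $A$. On $\R^d$, the kernel $K$ reproduces the Sobolev space $H^m(\R^d)$ with the norm $\langle\mathcal Af,f\rangle^{1/2}$. We identify $\HK$ with the closed span of $\{K_x:x\in X\}$ in this space. Then $R=R_{z,x}$ satisfies
\begin{equation}\label{weak form}
z\langle\mathcal AR,g\rangle-\int_XpR\bar g=\overline{g(x)},\qquad g\in H^m(\R^d).
\end{equation}
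Put $\ell=|z|^{1/(2m)}$, which is bounded on $\mathcal C$, and define
$$\|f\|_z^2=|z|\langle\mathcal Af,f\rangle+\|f\|_{L^2(X)}^2,\qquad \tn{f}^2=|z|\langle\mathcal Af,f\rangle+\|f\|^2_{L^2(\R^d)}\asymp\int(1+\ell|\omega|)^{2m}|\hat f|^2d\omega .$$
For $z\in\mathcal C$ and $0\le s\le\Lambda$ we have $|z-s|\ge c(|z|+s)$. Consequently
\begin{equation}\label{coercive}
\Big|z\langle\mathcal Af,f\rangle-\int_Xp|f|^2\Big|\ge c\|f\|_z^2,\qquad \Big|z\langle\mathcal Af,f\rangle-\int_{\R^d}p|f|^2\Big|\ge c\tn{f}^2 .
\end{equation}
The Cauchy--Schwarz inequality in the Fourier domain gives $\sup_{\R^d}|f|\le C\ell^{-d/2}\tn f$. A Lipschitz domain has one extension operator that is bounded on all Sobolev spaces of integer order \cite[Chapter VI]{Stein70}. By interpolation, restriction to $\Omega$ followed by this extension is bounded on $H^m(\R^d)$. Applying the last inequality to the extension of $f|_\Omega$, we get
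\begin{equation}\label{embedding}
\sup_X|f|\le C\ell^{-d/2}\|f\|_z .
\end{equation}
Hence
$$\sum_k\frac{\sigma_k\phi_k(x)^2}{|z|+\sigma_k}=\sup_{f\in\HK}\frac{|f(x)|^2}{|z|\|f\|_K^2+\|f\|_\rho^2}\le C|z|^{-\beta},$$
and (\ref{absolute}) follows from the Cauchy--Schwarz inequality.

{\bf Step 2: decay in the whole space.} By (\ref{coercive}), the equation $(z\mathcal A-p)\tilde R=\delta_x$ on $\R^d$ has a unique solution in $H^m(\R^d)$, and $\tn{\tilde R}\le C\ell^{-d/2}$. Fix a smooth function $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. For $\varrho\ge\ell$ let $\chi_\varrho=\chi((\cdot-x)/\varrho)$.

Since $2m>1$, we have $|z||\nabla A(\omega)|\le C\ell(1+\ell|\omega|)^{2m}$. The mean value theorem then gives
$$|z||A(\omega)-A(\omega')|\le C\ell|\omega-\omega'|(1+\ell|\omega-\omega'|)^{2m}(1+\ell|\omega|)^m(1+\ell|\omega'|)^m .$$
In the Fourier domain, the commutator $[\mathcal A,\chi_\varrho]$ has a kernel proportional to $\hat\chi_\varrho(\omega-\omega')(A(\omega)-A(\omega'))$. Young's inequality yields
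\begin{equation}\label{commutator}
|z||\langle[\mathcal A,\chi_\varrho]f,g\rangle|\le C(\ell/\varrho)\,\tn f\,\tn g .
\end{equation}
Away from the origin, the convolution kernel of a symbol of order $2m$ is bounded by $C|u|^{-d-2m}$ \cite[Chapter VI, \S4]{Stein93}. Hence
\begin{equation}\label{offdiagonal}
|z|\,\|(1-\chi_{4\varrho})\mathcal A(\chi_\varrho f)\|_{L^2}\le C(\ell/\varrho)^{2m}\|f\|_{L^2}.
\end{equation}

The function $g_\varrho=(1-\chi_\varrho)\tilde R$ satisfies $(z\mathcal A-p)g_\varrho=-z[\mathcal A,\chi_\varrho]\tilde R$. By (\ref{coercive}) and (\ref{commutator}), $\tn{g_\varrho}\le C(\ell/\varrho)\tn{\tilde R}$. To improve this, write
$$[\mathcal A,\chi_{4\varrho}]\tilde R=[\mathcal A,\chi_{4\varrho}]g_\varrho+(1-\chi_{4\varrho})\mathcal A(\chi_\varrho\tilde R).$$
Then (\ref{coercive}), (\ref{commutator}) and (\ref{offdiagonal}) give
$$\tn{g_{4\varrho}}\le C(\ell/\varrho)\tn{g_\varrho}+C(\ell/\varrho)^{2m}\tn{\tilde R}.$$
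Iterating $\lceil2m\rceil$ times gives the first of the following bounds, valid for all $\varrho\ge0$. The second follows by the Cauchy--Schwarz inequality on dyadic shells:
\begin{equation}\label{decay}
\|\tilde R\|_{L^2(|\cdot-x|>\varrho)}\le C\ell^{-d/2}(1+\varrho/\ell)^{-2m},\qquad \|\tilde R\|_{L^1(|\cdot-x|>\varrho)}\le C(1+\varrho/\ell)^{d/2-2m}.
\end{equation}

{\bf Step 3: the boundary.} Let $x\in X_0$ and $D=\tilde R-R$. By (\ref{weak form}),
$$z\langle\mathcal AD,D\rangle-\int_Xp|D|^2=\int_{\R^d\setminus X}p\tilde R\bar D .$$
We have $\|\tilde R\|_{L^2(\R^d\setminus X)}\le C\ell^{2m-d/2}$ by (\ref{decay}), and $\|D\|_{L^2(\R^d)}\le C\ell^{-m}\|D\|_z$. So (\ref{coercive}) gives $\|D\|_z\le C\ell^{m-d/2}$. With (\ref{embedding}),
\begin{equation}\label{boundary}
\|D\|_{L^1(X)}\le C\ell^{m-d/2},\qquad \sup_X|D|\le C\ell^{m-d}.
\end{equation}
Since $m>d/2$, this and (\ref{decay}) prove $\|R\|_{L^1(X)}\le C$.

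{\bf Step 4: the scaling limit.} Take $z=\zeta h^{2m}$ and the pole $x'$. The function $U^h=h^d\tilde R(x'+h\,\cdot)$ solves $(\zeta\mathcal A_h-p_h)U^h=\delta_0$. Here $p_h=p(x'+h\,\cdot)$, and $\mathcal A_h$ has the symbol $h^{2m}A(\omega/h)$. This symbol lies between $c|\omega|^{2m}$ and $C(1+|\omega|)^{2m}$, and it converges pointwise to $c_K|\omega|^{2m}$. Also $p_h\to p(x)$ pointwise and boundedly.

Since $\arg\zeta=\pm\frac\pi4$, the operators $\zeta\mathcal A_h-p_h:H^m\to H^{-m}$ have uniformly bounded inverses. We have $U_\zeta\in H^m$, and by dominated convergence $(\zeta\mathcal A_h-p_h)U_\zeta\to\delta_0$ in $H^{-m}$. Hence $U^h\to U_\zeta$ in $H^m$, and so uniformly. The tail bound (\ref{decay}) upgrades this to convergence in $L^1$. By (\ref{boundary}), replacing $\tilde R$ by $R$ on $X$ changes neither the pointwise limit nor the $L^1$ limit.
\end{proof}

\noindent{\bf Proof of Proposition \ref{proposition: profile}}.
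The bound (\ref{absolute}) is integrable on $\mathcal C$. So Cauchy's formula may be applied term by term, and for every entire function $F$,
\begin{equation}\label{cauchy}
F(L)K_x=\frac1{2\pi\ii}\oint_{\mathcal C}F(z)R_{z,x}\,dz\qquad\text{pointwise on }X.
\end{equation}
On $\mathcal C$ we have $|1-\eta_jz|^2\le1-(\sqrt2-1)\eta_j|z|$ whenever $2\Lambda\eta_j\le1$, that is, for all but finitely many $j$. Hence $|\Pi_{i,t}(z)|\le Ce^{-c|z|(1+S_{i,t})}$. Lemma \ref{lemma: resolvent} and interpolation give $\|R_{z,x}\|_{L^q(X)}\le C|z|^{-\beta+\beta/q}$ for $x\in X_0$. Integration proves (b).

For (c), substitute $z=\zeta/S$ in (\ref{cauchy}). Since $S^{-\beta}=h^d$,
$$S^{1-\beta}\psi_{i,j}(x',x'+hu)=\frac1{2\pi\ii}\oint_{S\mathcal C}\Pi_{i,j}(\zeta/S)\,h^dR_{\zeta/S,x'}(x'+hu)\,d\zeta .$$
The $L^q$ norm of the integrand is at most $Ce^{-c|\zeta|}|\zeta|^{-\beta+\beta/q}$, so the circular arc is negligible. On the two rays the integrand converges in $L^q$ to $e^{-\tau\zeta}U_\zeta$. The limit is therefore $\frac1{2\pi\ii}\int e^{-\tau\zeta}U_\zeta\,d\zeta$ over the rays. By Fubini's theorem and the residue at $\zeta=p(x)/(c_K|\omega|^{2m})$, this equals $\Psi_x^\tau$.

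For (a), use (\ref{cauchy}) with $F(z)=e^{-sz}$ and evaluate at $x$. Then (\ref{absolute}) gives $k_s(x)\le Cs^{\beta-1}$ on $X$. The argument for (c), with pointwise convergence at $u=0$, gives $s^{1-\beta}k_s(x)\to\Psi_x^1(0)$ on $\Omega$. Rescaling $\omega$ in (\ref{Psi}) shows that $\Psi^1_x(0)$ is a positive constant times $p(x)^{\beta-1}$. \qed

\medskip
From now on $f_\rho\in\HK$, so all results of Section \ref{section: norms} apply.

\medskip
\noindent{\bf Proof of Theorem \ref{theorem: spikes}}.
The first claim is Proposition \ref{proposition: profile}(a). Almost surely the $x_i$ are distinct points of $\Omega$. Fix $n$ and let $\xi_{n,t}=\sum_{i\le n}a_i\psi_{i,t}(x_i,\cdot)$. By Lemma \ref{lemma: kernel}, the measure $(2S_t)^{2-\beta}\psi_{i,t}(x_i,\cdot)^2d\rho_X$ has total mass tending to $(1-\beta)w(x_i)$. By Proposition \ref{proposition: profile}(c) with $q=2$, its mass outside any neighborhood of $x_i$ tends to zero, and the rescaled function converges to $\Psi^1_{x_i}$. So both limits hold for $\xi_{n,t}$, with $i$ restricted to $i\le n$.

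Since $\theta>\theta_1$, Proposition \ref{proposition: old} gives
$$\lim_{n\to\infty}\lim_{t\to\infty}S_t^{2-\beta}\|\xi_t-\xi_{n,t}\|_\rho^2=0\qquad\text{almost surely}.$$
Also $\|S_t^{1-\beta}f(x_i+h_t\,\cdot)\|_{L^2}^2\le CS_t^{2-\beta}\|f\|_\rho^2$ for every $f$. Both limits therefore pass to $\xi_t$. The bias is negligible as in Theorem \ref{theorem: L2}. \qed

\medskip
We turn to the law at a point. Let $N_t=S_t^\beta=h_t^{-d}$. Then $N_t\to\infty$, $N_t=o(t)$ and $\lambda_t=\eta_1S_t^{\beta-1}N_t^{-\theta}$. The average involves the kernels $\bar\psi_{i,t}=\frac1t\sum_{j=i}^t\psi_{i,j}$. To treat both estimators together, let $(\xi_t^*,\psi_{i,t}^*,\Psi^*)$ stand for either
$$\big(\bar\xi_t,\ \bar\psi_{i,t},\ \bar\Psi_x\big)\qquad\text{or}\qquad\big(\xi_t^\old,\ \psi_{i,t}\mathbf 1\{i\le t/2\},\ \Psi_x^1\big).$$
By (\ref{decomposition}), $\xi_t^*=Y_t+Y_t'$, where
$$Y_t(x)=\sum_{i\le t}\eta_i\varepsilon_i\psi^*_{i,t}(x,x_i),\qquad Y'_t(x)=\sum_{i\le t}\eta_i\langle\mathcal M_i,\psi^*_{i,t}(x,\cdot)\rangle_K .$$

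\begin{lemma}\label{lemma: averaged kernel}
For $x\in X_0$, $i\le t$ and $1<q\le\infty$,
\begin{equation}\label{star bound}
\|\psi_{i,t}^*(x,\cdot)\|_{L^q}\le C_qS_t^{\beta-1}N_t^{-1/q}.
\end{equation}
If $x'\to x\in\Omega$ and $i/t\to s\in[0,1)$ as $t\to\infty$, then for $1<q<\infty$,
$$S_t^{1-\beta}\bar\psi_{i,t}(x',x'+h_t\,\cdot)\to\int_s^1\Psi_x^{v^{1-\theta}-s^{1-\theta}}dv\ne0\qquad\text{in }L^q(\R^d).$$
In both cases, $S_t^{1-\beta}\psi^*_{i,t}(x',x'+h_t\,\cdot)\to\Psi^*$ in these spaces when $i=o(t)$.
\end{lemma}
\begin{proof}
For the last iterate, the claims follow from Proposition \ref{proposition: profile}. For the average, put $\gamma=1-\beta+\beta/q<1$. By Proposition \ref{proposition: profile}(b), the terms with $j-i\le\delta t$ contribute at most
$$\frac Ct\sum_{0\le k\le\delta t}(1+k\eta_t)^{-\gamma}\le C\big(\delta^{1-\gamma}+o(1)\big)S_t^{-\gamma}$$
to the $L^q$ norm. Taking $\delta=1$ gives (\ref{star bound}). To the other terms apply Proposition \ref{proposition: profile}(c) with $j=\lceil vt\rceil$, and use dominated convergence in $v$. Then let $\delta\to0$. The limit is continuous and positive at the origin, so it is not zero.
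\end{proof}

\begin{lemma}\label{lemma: fractional}
Fix $1<q<\min\{2,1/\theta\}$. The following bounds on $(\bE|\cdot|^q)^{1/q}$ hold uniformly for $x\in X_0$. For every $\theta$, the part of $Y_t(x)$ with $i\le N_t$ is $\mathcal O(\lambda_t)$. For $\theta>\frac12$, $Y_t(x)$ is $\mathcal O(\lambda_t)$ and $Y_t'(x)$ is $o(\lambda_t)$.
\end{lemma}
\begin{proof}
By Burkholder's inequality, real martingale differences satisfy $\bE|\sum d_i|^{q'}\le C\sum\bE|d_i|^{q'}$ for $1<q'\le2$. By (\ref{star bound}), the $i$-th term of $Y_t(x)$ has $q'$-th absolute moment at most $C\eta_i^{q'}S_t^{q'(\beta-1)}N_t^{-1}$. The $i$-th term of $Y_t'(x)$ is $-\eta_ie_i(x_i)\psi^*_{i,t}(x,x_i)$ minus its conditional mean. So it obeys the same bound with an extra factor $b_i^{q'/2}$.

Use $q'=q$ for $i\le N_t$, where $\sum_{i\le N_t}\eta_i^q\le CN_t^{1-\theta q}$. When $\theta>\frac12$, use $q'=2$ for $i>N_t$, where $\sum_{i>N_t}\eta_i^2\le CN_t^{1-2\theta}$. Each range gives $\mathcal O(\lambda_t)$. Since $b_i\to0$ and $\theta q<1$, the extra factors turn both bounds into $o(\lambda_t)$.
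\end{proof}

\begin{proposition}\label{proposition: stable}
For $\theta>\frac12$ and $x\in\Omega$, the finite-dimensional distributions of $\lambda_t^{-1}\xi_t^*(x+h_t\,\cdot)$ converge to those of $Z_{\Psi^*}$.
\end{proposition}
\begin{proof}
By Lemma \ref{lemma: fractional} we may replace $\xi_t^*$ by $Y_t$. Write $h=h_t$ and $N=N_t$. Fix finitely many $\tau_l$ and $u_l$, and put
$$\Phi_{i,t}(u)=S_t^{1-\beta}\sum_l\tau_l\psi^*_{i,t}(x+hu_l,x+hu),\qquad \Phi(u)=\sum_l\tau_l\Psi^*(u-u_l).$$
Let $q$ be as in Lemma \ref{lemma: fractional}. By Lemma \ref{lemma: averaged kernel}, the functions $\Phi_{i,t}$ are bounded in $L^q$ and in $L^2$, and they converge to $\Phi$ in $L^2$ when $i=o(t)$. We have
$$\lambda_t^{-1}\sum_l\tau_lY_t(x+hu_l)=\sum_{i\le t}J_i,\qquad J_i=\Big(\frac iN\Big)^{-\theta}\varepsilon_i\,\Phi_{i,t}\Big(\frac{x_i-x}h\Big),$$
and the $J_i$ are independent and centered. Let $E(b)=e^{\ii b}-1-\ii b$. Put $\pi_i=\bE\,E(J_i)$ for $i\le t$, and $\pi_i=0$ for $i>t$. Then $\bE e^{\ii\sum J_i}=\prod_i(1+\pi_i)$. Since $h^d=1/N$,
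$$N\pi_i=\int p(x+hu)\int E\Big((i/N)^{-\theta}\big(y-f_\rho(x+hu)\big)\Phi_{i,t}(u)\Big)d\rho(y|x+hu)\,du,$$
where $u$ ranges over $(X-x)/h$. The bound $|E(b)|\le2\min\{|b|^q,b^2\}$ gives
\begin{equation}\label{domination}
N|\pi_i|\le C\min\big\{(i/N)^{-\theta q},(i/N)^{-2\theta}\big\}.
\end{equation}
As $\theta q<1<2\theta$, it follows that $\sum_i|\pi_i|\le C$ and $\max_i|\pi_i|\le CN^{\theta q-1}\to0$. Hence $\prod_i(1+\pi_i)=\exp(\sum_i\pi_i)+o(1)$.

Now write $\sum_i\pi_i=\int_0^\infty N\pi_{\lceil sN\rceil}\,ds$ and fix $s>0$. Because $|E(b)-E(b')|\le(|b|+|b'|)|b-b'|$, convergence in $L^2$ lets us replace $(i/N)^{-\theta}\Phi_{i,t}$ by $s^{-\theta}\Phi$ in the formula for $N\pi_{\lceil sN\rceil}$. We then use dominated convergence in $u$, with the continuity of $p$, $f_\rho$ and $\rho(\cdot|x)$. Finally we use dominated convergence in $s$, justified by (\ref{domination}). This gives
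$$\sum_i\pi_i\to p(x)\int_{\R^d}\int\int_0^\infty E\big(s^{-\theta}(y-f_\rho(x))\Phi(u)\big)\,ds\,d\rho(y|x)\,du .$$
For real $b$, the substitution $v=s^{-\theta}$ gives
$$\int_0^\infty E(bs^{-\theta})\,ds=\alpha\int_0^\infty\frac{e^{\ii bv}-1-\ii bv}{v^{1+\alpha}}\,dv=\alpha\Gamma(-\alpha)(-\ii b)^\alpha=-\Gamma(1-\alpha)(-\ii b)^\alpha .$$
So the limit of $\sum_i\pi_i$ is the right side of (\ref{Z}).
\end{proof}

\noindent{\bf Proof of Theorem \ref{theorem: stable}}.
(a) Take $\psi^*=\bar\psi$. The variables $Y_t(x)$ and $Y_t'(x)$ are uncorrelated, and
$$\bE\,Y_t(x)^2=S_t^{\beta-2}\sum_{i\le t}\eta_i^2v_{i,t},\qquad v_{i,t}=S_t^{2-\beta}\int_XV\,\bar\psi_{i,t}(x,\cdot)^2d\rho_X,$$
while $\bE\,Y_t'(x)^2\le CS_t^{\beta-2}\sum_{i\le t}\eta_i^2b_i$. By Lemma \ref{lemma: averaged kernel}, the $v_{i,t}$ are bounded. By the same lemma and a subsequence argument, they are bounded away from zero for $i\le t/2$ and large $t$. Hence $\bar s_t^2\asymp Q_tS_t^{\beta-2}$. For $\theta>\frac12$ the limit is Proposition \ref{proposition: stable}.

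Let $\theta\le\frac12$. Then $Q_t\to\infty$, so $\bE\,Y_t'(x)^2=o(\bar s_t^2)$. Also $\lambda_t^2\asymp N_t^{1-2\theta}S_t^{\beta-2}=o(\bar s_t^2)$. By Lemma \ref{lemma: fractional}, the part of $Y_t(x)/\bar s_t$ with $i\le N_t$ tends to zero in probability. The remaining terms of $Y_t(x)$ are independent, and each is bounded by $C\lambda_t$ by (\ref{star bound}) with $q=\infty$. Lindeberg's theorem gives a centered normal limit with variance
$$\lim_{t\to\infty}\frac{\sum_{N_t<i\le t}\eta_i^2v_{i,t}}{\sum_{i\le t}\eta_i^2v_{i,t}}.$$
For $\theta<\frac12$ this is $1$, because $N_t=o(t)$. For $\theta=\frac12$, the indices $i>t/\ln t$ are negligible in both sums, and $v_{i,t}\to V(x)p(x)\|\bar\Psi_x\|_{L^2}^2$ uniformly over the others. The limit is then $\lim\ln(t/N_t)/\ln t=1-\frac\beta2$.

(b) With $u=1-\theta$ we have $\lambda_t^2/\eta_t\sim c\,t^{2\beta u^2-3u+1}$. The exponent is positive for $\theta>\theta_2$, zero for $\theta=\theta_2$, and negative for $0<\theta<\theta_2$. If $\theta\le\frac12$, then $\bE\,\xi_t^\old(x)^2\le CQ_tS_t^{\beta-2}=o(\eta_t)$, and Proposition \ref{proposition: new} gives the limit.

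If $\theta>\frac12$, Proposition \ref{proposition: stable} describes $\xi_t^\old$ on the scale $\lambda_t$, and Proposition \ref{proposition: new} describes $\xi_t^\new(x)$ on the scale $\eta_t^{1/2}$. Moreover $\sup_{x'}\bE\,\xi_t^\new(x')^2\le C\eta_t$ by Lemma \ref{lemma: moments}, and $\Xi_t$ is independent of $\xi_t^\old$. Comparing the two scales gives the three cases.

Finally, let $f_\rho=Lg$ with $g$ bounded. Then $\Pi_{0,t}(L)f_\rho(x')=\int_X\psi_{0,t}(x',\cdot)g\,d\rho_X$, which is $\mathcal O(S_t^{-1})$ on $X_0$ by Proposition \ref{proposition: profile}(b) with $q=1$. The bias of the average is at most $\frac Ct\sum_{j\le t}S_j^{-1}=\mathcal O(S_t^{-1})$. Both are $o(\lambda_t)$, and each of the six normalizations is at least $c\lambda_t$. \qed

\medskip
\noindent{\bf Proof of Corollary \ref{corollary}}.
(a) By orthogonality, the mean squared error is at least $\sum_i\eta_i^2\int_XV\psi_{i,t}(x,\cdot)^2d\rho_X$. For large $t$, the term $i=1$ is at least $cS_t^{\beta-2}$ by Proposition \ref{proposition: profile}(c). The terms with $i>t/2$ add up to $\eta_t\bE\,\Xi_t(x)^2$. By Fatou's lemma and (\ref{G}),
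$$\liminf_t\bE\,\Xi_t(x)^2\ge\bE\,G(x)^2=\int_0^\infty\!\!\int_XV\,(e^{-sL}K_x)^2d\rho_X\,ds\ge\tfrac12K(x,x)\min_XV>0.$$
Since $\min\{\theta,(1-\theta)(2-\beta)\}\le\theta_1$, the lower bound follows.

For $\theta=\theta_2$, Lemma \ref{lemma: fractional} and the bounds on $\xi_t^\new$ and the bias give $\bE|t^{\theta_2/2}e_{t+1}(x)|^q\le C$ for some $q>1$. The median of three independent copies of $t^{\theta_2/2}e_{t+1}(x)$ exceeds $u$ in modulus only if two of the copies do. This has probability at most $Cu^{-2q}$. Since $2q>2$, the second moment of the median is bounded.

(b) A non-degenerate strictly $\alpha$-stable variable $Z$ with $1<\alpha<2$ has no atoms, and $\pi_+=\Pr(Z>0)$ lies in $[1-\frac1\alpha,\frac1\alpha]$ \cite{Zolotarev}. By Theorem \ref{theorem: stable}(a), the probability that all $k$ values lie on the same side of $f_\rho(x)$ tends to $\pi_+^k+(1-\pi_+)^k$. By convexity, this is at most $\theta^k+(1-\theta)^k$. \qed

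\end{document}
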